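# ONE RANDOM BUFFER IS ENOUGH: COORDINATE-WISE ADAPTIVITY WITHOUT A SECOND MOMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lova, AdamS and Lion discard Adam's second-moment buffer and compute each step from the momentum and the current gradient. We ask whether such methods can keep Adam's dimension-free, coordinate-wise guarantees on nonsmooth nonconvex losses. With ordinary momentum they cannot: for every nondegenerate scale-invariant update formula, constant accuracy can take arbitrarily many steps, even with random step lengths and randomized smoothing. The obstruction disappears when each gradient entry is multiplied by an independent random weight. Lova then finds a $(\delta,\varepsilon)$-stationary point in $\mathcal O(\Delta G^3\delta^{-1}\varepsilon^{-4})$ steps, where $\Delta$ is the initial gap and $G$ is the sum of the unknown coordinate-wise gradient scales. The bound contains no dimension factor, not even a logarithm. It exceeds the two-buffer bound by one power of $G/\varepsilon$. For online convex optimization, we show that a memoryless denominator over one randomly signed buffer attains AdaGrad's regret up to a factor $\sqrt{\ln T}$.

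## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) stores two vectors besides the parameters. The momentum supplies a direction, and the second moment supplies a scale for each coordinate. Lova (Anonymous, 2027) stores only the first and rebuilds a scale from the current gradient:

$$\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)\mathbf g_t,\qquad \boldsymbol\theta_t=\boldsymbol\theta_{t-1}-\eta\,\frac{\mathbf m_t}{\sqrt{\beta_2\mathbf m_t^2+(1-\beta_2)(\mathbf g_t-\mathbf m_t)^2}}.\tag{1}$$

Its aim is coordinate-wise adaptivity at the memory cost of momentum alone. Its analysis leaves that aim open. The convex theorem restores a second buffer to hold a running maximum, the nonconvex theorem assumes smoothness, and both bounds grow with the dimension $d$.

Nonsmooth nonconvex losses, such as those of ReLU networks, are a natural test, because the existing theory uses both of Adam's vectors there. Suppose coordinate $i$ of the gradient has scale $G_i$, and put $G=\sum_iG_i$. Clipped momentum with step sizes proportional to $1/G_i$ reaches a $(\delta,\varepsilon)$-stationary point in $\mathcal O(\Delta G^2\delta^{-1}\varepsilon^{-3})$ steps (Cutkosky et al., 2023). These step sizes form a second vector. The two standard ways to avoid it both pay a power of $d$.

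| Method | Stored vectors | Steps, divided by $\Delta/\delta$ |
|---|---|---|
| Clipped momentum, one step size per coordinate | 2 | $G^2\varepsilon^{-3}$ |
| Clipped momentum, common step size | 1 | $d\,(\sum_iG_i^2)\,\varepsilon^{-3}$ |
| Sign momentum, smooth analysis of the smoothed loss | 1 | $\sqrt d\,G^3\varepsilon^{-4}$ |
| **Randomly weighted Lova (Theorem 4.3)** | **1** | $G^3\varepsilon^{-4}$ |

For $G_i=1/i$, the two middle rows are polynomial in $d$, while the first and last are polylogarithmic. Our contributions are the following.

- **Ordinary momentum is not enough.** We construct losses of constant scale on which a momentum-only optimizer stays away from stationarity for any prescribed number of steps. The update formula may be discontinuous and may change at every step (Theorem 3.4).
- **Randomly weighted momentum is enough.** With random weights, Lova's own update has a dimension-free, coordinate-wise guarantee. It needs neither smoothness nor bounded gradients (Theorem 4.3). To our knowledge, this is the first such guarantee for a method whose only state is a linear combination of past gradients.
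- **A running maximum is unnecessary in the convex setting.** One random bit per step gives a memoryless denominator AdaGrad's regret up to $\sqrt{\ln T}$ (Theorem 4.1).

Counting buffers would be meaningless if two numbers could be packed into the digits of one. Here the buffer is always linear in the gradients, and the step direction never reads the parameters.

Section 2 discusses earlier work. Section 3 presents the obstruction and the algorithm, Section 4 gives the rates, and Section 5 concludes. All proofs are in the appendix.

## 2 RELATED WORKS

**Connection to adaptive and sign-based optimizers.** Signum (Bernstein et al., 2018), Lion (Chen et al., 2023), AdamS (Zhang et al., 2025) and Lova all store one momentum vector. For nonsmooth nonconvex losses, Zhang et al. (2020) proved an $\varepsilon^{-4}$ bound in Euclidean geometry. Cutkosky et al. (2023) improved it to $\varepsilon^{-3}$ and gave the coordinate-wise bound quoted above. Ahn & Cutkosky (2024) showed that a clipped Adam learns the required scales in its second buffer. StoSignSGD (Yu et al., 2026) makes sign updates converge on nonsmooth losses by randomizing the sign, but it sets the noise level with a coordinate-wise maximum buffer.

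**Connection to randomized algorithms.** Deterministic methods have no dimension-free guarantee on Lipschitz losses (Jordan et al., 2023). The usual remedy is to randomize the query point, and Theorem 3.4 shows that it does not rescue ordinary momentum. We use randomized smoothing (Duchi et al., 2012) and the exponential step lengths of Zhang & Cutkosky (2024).

Three further ideas are borrowed. Randomly signed sums estimate second moments (Alon et al., 1999). Accumulated noise stabilizes follow-the-leader against an oblivious adversary (Devroye et al., 2013; van Erven et al., 2014). Differential privacy can hide an algorithm's coins from an adaptive adversary (Hassidim et al., 2020). The new step is that smoothing supplies such privacy *one coordinate at a time*, at a cost independent of $d$.

## 3 METHODOLOGY

Vector operations are coordinate-wise. We use no weight decay and no stabilizing constant, and we set $0/0=0$ and $\operatorname{sign}(0)=0$.

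**Assumption 3.1** (Objective)**.** The function $f:\mathbb R^d\to\mathbb R$ is Lipschitz and bounded below.

**Assumption 3.2** (Oracle)**.** A query at $\mathbf y$ returns a random vector whose conditional law, given the past, depends only on $\mathbf y$. Its mean is $\nabla f(\mathbf y)$ for almost every $\mathbf y$.

We measure stationarity by

$$\|\nabla f(\boldsymbol\theta)\|_{1,\delta}=\min\Big\{\|\mathbf a\|_1:\ \mathbf a\in\overline{\operatorname{conv}}\{\nabla f(\mathbf y):\|\mathbf y-\boldsymbol\theta\|_\infty\le\delta\}\Big\},$$

where $\mathbf y$ ranges over points of differentiability. A point is $(\delta,\varepsilon)$-stationary if this quantity is at most $\varepsilon$. The initial gap is

$$\Delta=\sup_{\|\mathbf y-\boldsymbol\theta_0\|_\infty\le\delta/2}f(\mathbf y)-\inf f.$$

### 3.1 Ordinary Momentum Is Not Enough

**Definition 3.3.** A *momentum-only optimizer* starts from $\boldsymbol\theta_0=\mathbf m_0=0$ and iterates

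$$\mathbf g_t=\nabla f(\boldsymbol\theta_{t-1}+\mathbf z_t),\qquad \mathbf m_t=\beta_{1,t}\mathbf m_{t-1}+(1-\beta_{1,t})\mathbf g_t,\qquad \theta_{t,i}=\theta_{t-1,i}+s_t\,\phi_t(m_{t-1,i},g_{t,i}).$$

Its ingredients may depend on the horizon $T$, but not on $d$ or $f$. They satisfy the following conditions.

1. Each $\phi_t:\mathbb R^2\to\mathbb R$ is scale-invariant: $\phi_t(cm,cg)=\phi_t(m,g)$ for $c>0$. It is also nondegenerate: $\phi_t(0,0)=0$ and $\phi_t(0,-1)\ne0$.
2. The sequence $\beta_{1,t}\in[0,1)$ is nondecreasing, and $\beta_{1,2}\ge1/4$.
3. The scalars $s_t>0$ have an arbitrary joint law. Each $\mathbf z_t$ has i.i.d. mean-zero coordinates. The choices $s_t=1$ and $\mathbf z_t=0$ are allowed.

This class contains Lova, AdamS, Lion and Signum under every positive learning-rate schedule. It includes the schedule $\beta_{1,t}=1-t^{-1/2}$ used in the analysis of Lova.

**Theorem 3.4.** *For every $T$ and every momentum-only optimizer, there are a dimension $d$ and a function $f$ with the following properties. The coordinate-wise Lipschitz constants of $f$ sum to at most $1$, and $\Delta\le1$ for $\delta=1$. With probability at least $0.99$, every point $\boldsymbol\theta$ in the convex hull of $\boldsymbol\theta_0,\dots,\boldsymbol\theta_T$ satisfies*

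$$\|\nabla f(\boldsymbol\theta)\|_{1,1}\ge 1/300.$$

**Remark 3.5.** With one step size per coordinate, the bound of Cutkosky et al. (2023) solves these instances in a constant number of steps. The construction exploits the fact that a memoryless formula cannot distinguish a persistent gradient from a short pulse with the same ratio $m/g$. Such pulses cancel the optimizer's progress exactly.

### 3.2 Algorithm

Algorithm 1 applies update (1) to a randomly weighted gradient. The weights $\mathbf w_t$ are its only ingredient outside Definition 3.3. The smoothing noise has density

$$q(z)=\tfrac32(1-|z|)_+^2.$$

**Algorithm 1** Randomly weighted Lova

> **Input:** $\boldsymbol\theta_0$, radius $\delta>0$, integer $N\ge2$, learning rate $0<\eta\le\delta/(50N^{3/2})$
> **Input:** $\beta_1=1-1/N$ and any $\beta_2\in[1-1/N^2,\,1]$
> **Initialize:** $\mathbf m_0\leftarrow0$
> **for** $t=1$ to $T$ **do**
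> &emsp;Draw independently $z_{t,i}\sim q$ and $w_{t,i}\sim\mathrm{Unif}[0,2]$ for $i\le d$, and $s_t\sim\mathrm{Exp}(1)$
> &emsp;$\mathbf g_t\leftarrow$ oracle at $\boldsymbol\theta_{t-1}+\frac\delta2\mathbf z_t$
> &emsp;$\mathbf m_t\leftarrow\beta_1\mathbf m_{t-1}+(1-\beta_1)\mathbf w_t\mathbf g_t$
> &emsp;$\mathbf u_t\leftarrow\mathbf m_t\big/\sqrt{\beta_2\mathbf m_t^2+(1-\beta_2)(\mathbf w_t\mathbf g_t-\mathbf m_t)^2}$
> &emsp;$\boldsymbol\theta_t\leftarrow\boldsymbol\theta_{t-1}-s_t\eta\,\mathbf u_t$
> **end for**
> **return** $\boldsymbol\theta_k$, with $k$ drawn in advance uniformly from $\{0,\dots,T-N\}$

Only $\boldsymbol\theta_t$ and $\mathbf m_t$ persist between steps. Lova's default pair $(0.9,0.99)$ is admissible with $N=10$, and $\beta_2=1$ gives a randomly weighted Signum.

To see why the weights help, fix the gradient sequence. Then $\mathbf m_t$ has the usual momentum as its mean, and its variance is

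$$\tfrac13(1-\beta_1)^2\sum_{l\le t}\beta_1^{2(t-l)}\mathbf g_l^2.$$

Adam's second moment is therefore present in the *law* of the buffer. It makes the buffer unlikely to be so small that one gradient overturns it.

The actual gradients depend on past weights through the iterates, so the objective might learn the buffer and steer it toward zero. The next theorem excludes this. Put $\mathbf g_0=0$ and

$$b_{t,i}=\max(|g_{t-1,i}|,|g_{t,i}|),\qquad X_{t,i}=\frac{b_{t,i}^3}{N^2m_{t-1,i}^2+b_{t,i}^2}.$$

The quantity $X_{t,i}$ is comparable to $b_{t,i}$ when a single recent gradient can overturn the buffer, and it is much smaller otherwise.

**Theorem 3.6.** *For each integer $n\ge1$ there is a constant $K_n$, depending only on $n$, such that Algorithm 1 satisfies*

$$\mathbb E\left[\left(\frac{\sum_{t=k+1}^{k+N}X_{t,i}}{\big(\sum_{t=k}^{k+N}g_{t,i}^2\big)^{1/2}}\right)^{n}\right]\le K_n$$

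*for every oracle as in Assumption 3.2, every coordinate $i$ and every $0\le k\le T-N$.*

**Remark 3.7.** The trivial bound on this ratio is $\sqrt{2N}$. In high dimension, the perturbed queries reveal a great deal about the trajectory as a whole. The proof only needs them to reveal little about coordinate $i$.

## 4 CONVERGENCE ANALYSIS

Regret bounds for adaptive methods usually require a nondecreasing denominator (Reddi et al., 2018). This is why Lova's convex analysis adds a running maximum. We show that it suffices for the denominator to increase in conditional expectation.

Let $\Theta$ be a box with sides of length at most $D$, let $\boldsymbol\theta_0\in\Theta$, and let $\zeta_t$ be independent uniform signs. Given $\mathbf g_t\in\partial f_t(\boldsymbol\theta_{t-1})$ and $\mathbf m_0=0$, set

$$\mathbf v_t=\max(|\mathbf m_{t-1}|,|\mathbf g_t|),\qquad \boldsymbol\theta_t=\Pi_\Theta\Big(\boldsymbol\theta_{t-1}-\eta\frac{\mathbf g_t}{\mathbf v_t}\Big),\qquad \mathbf m_t=\mathbf m_{t-1}+\zeta_t\mathbf g_t.\tag{2}$$

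**Theorem 4.1** (Convex setting)**.** *Let each convex loss $f_t$ be chosen with full knowledge of the past, including $\zeta_1,\dots,\zeta_{t-1}$. With $\eta=D/\sqrt{\ln(eT)}$, update (2) satisfies*

$$\mathbb E\max_{\boldsymbol\theta^*\in\Theta}\sum_{t=1}^T\big[f_t(\boldsymbol\theta_{t-1})-f_t(\boldsymbol\theta^*)\big]\le5D\sqrt{\ln(eT)}\,\sum_{i=1}^d\Big(\mathbb E\sum_{t=1}^Tg_{t,i}^2\Big)^{1/2}.$$

**Remark 4.2.** Up to the logarithm, this is the bound of diagonal AdaGrad (Duchi et al., 2011) in mean-square form. It saves no memory over AdaGrad, which has no momentum. It shows that neither stored squares nor a monotone denominator is needed.

In the nonconvex setting, the single buffer must supply both the direction and the scale. The next theorem is our main result. Write $F(\boldsymbol\theta)=\mathbb Ef(\boldsymbol\theta+\frac\delta2\mathbf z)$ for the smoothed loss, where $\mathbf z$ has i.i.d. coordinates with density $q$.

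**Theorem 4.3** (Nonconvex setting)**.** *Suppose Assumptions 3.1 and 3.2 hold. Run Algorithm 1 for $T\ge2N$ steps, where $N$ divides $T$. For $p\in(1,2]$ define*

$$G_i=\Big(\frac1T\sum_{t=1}^T\mathbb E|g_{t,i}|^p\Big)^{1/p},\qquad G=\sum_{i=1}^dG_i,\qquad\tau=\frac52\eta N.$$

*Then, for a constant $C_p$ depending only on $p$,*

$$\mathbb E\|\nabla f(\boldsymbol\theta_k)\|_{1,\delta}\ \le\ \mathbb E\|\nabla F(\boldsymbol\theta_k)\|_{1,\tau}\ \le\ \frac{12\Delta}{\eta T}+\frac{C_p\,G}{N^{1-1/p}}.$$

**Remark 4.4.** Take $p=2$ and $\eta=\delta/(50N^{3/2})$, and let $G$ now denote any a priori bound on $\sum_iG_i$. For $\varepsilon\le G$, choosing $N$ of order $(G/\varepsilon)^2$ gives expected accuracy $\varepsilon$ after

$$\mathcal O\big(\Delta G^3\delta^{-1}\varepsilon^{-4}+G^2\varepsilon^{-2}\big)$$

steps. On the instances of Theorem 3.4, this is a constant.

The choice $N=\sqrt T$ needs no problem constants and gives the rate $\mathcal O\big((\Delta/\delta+G)T^{-1/4}\big)$. It has $1-\beta_1=T^{-1/2}$ and $\eta\propto T^{-3/4}$, the exponents used in Lova's nonconvex theorem. That theorem bounds the *squared* gradient norm by $\mathcal O(d\,T^{-1/4}\ln T)$, for smooth losses with bounded gradients.

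**Remark 4.5.** For the smoothed loss, the bound reads $\mathcal O\big(\Delta N/(\tau T)+G/\sqrt N\big)$ at $p=2$. This has the same order as the two-vector bound of Cutkosky et al. (2023). The extra factor $G/\varepsilon$ for $f$ comes only from the restriction $\tau\le\delta/(20\sqrt N)$, which keeps each coordinate's motion hidden in the smoothing noise.

## 5 CONCLUSION

Within Definition 3.3, no update formula lets ordinary momentum replace Adam's second moment. Random weights give the same single buffer a dimension-free, coordinate-wise guarantee. Our nonconvex complexity remains a factor $G/\varepsilon$ above the two-vector bound, and we have not shown that this factor is necessary. The results concern worst-case behavior, and we make no empirical claims.

## A APPENDIX

We use two published inequalities.

- **Ball (1986).** If the $w_l$ are independent and uniform on $[0,2]$ and $\mathbf a\neq0$, then $\sum_la_lw_l$ has a density bounded by $1/(\sqrt2\|\mathbf a\|_2)$.
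- **von Bahr & Esseen (1965).** Martingale differences satisfy $\mathbb E|\sum_t\xi_t|^p\le2\sum_t\mathbb E|\xi_t|^p$ for $1\le p\le2$.

We begin with two lemmas.

**Lemma A.1.** *Let $0<h\le1/10$ and $|a|\le h$, and put $\tilde q(z)=q(z/(1+h))/(1+h)$. Then $q(z-a)=0$ wherever $\tilde q(z)=0$, and*

$$\int\frac{q(z-a)^2}{\tilde q(z)}\,dz\le1+71h^2.$$

*Proof.* Put $A=(1+h-|z|)_+$, $B=(1-|z-a|)_+$ and $c=(1+h)^3$. Then $0\le B\le A\le B+2h$, which gives the first claim. Also $\frac32\int B^2=1$ and $\frac32\int A^2=c$. On the set $\{A>0\}$, which has length $2(1+h)$,

$$\frac{B^4}{A^2}=2B^2-A^2+\frac{(A-B)^2(A+B)^2}{A^2}\le2B^2-A^2+16h^2.$$

The integral in the statement equals $\frac32c\int B^4/A^2$. It is therefore at most $c(2-c)+48h^2(1+h)^4\le1+71h^2$. □

**Lemma A.2.** *Fix $N\ge2$ and real numbers $S_0,g_0,\dots,g_N$. Let $w_1,\dots,w_N$ be independent and uniform on $[0,2]$. With $\beta=1-1/N$, define*

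$$S_t=\beta S_{t-1}+w_tg_t,\quad b_t=\max(|g_{t-1}|,|g_t|),\quad X_t=\frac{b_t^3}{S_{t-1}^2+b_t^2},\quad V=\sum_{t=0}^Ng_t^2.$$

*Then $\mathbb E\big(\sum_{t=1}^NX_t\big)^n\le n!\,(47\sqrt V)^n$ for every integer $n\ge1$.*

*Proof.* Fix $0\le j<N$, and let $\mathbb E_j$ denote expectation given $w_1,\dots,w_j$. For $t\ge j+2$ put

$$W_t=\sum_{l=j+1}^{t-1}g_l^2,\qquad B_t=\sum_{l=j+2}^tb_l^2\le b_t^2+2W_t.$$

Conditionally, $S_{t-1}$ is a constant plus $\sum_{l=j+1}^{t-1}\beta^{t-1-l}g_lw_l$. Since $\beta^N\ge1/4$, Ball's inequality bounds its density by $4/\sqrt{2W_t}$ when $W_t>0$. For $b>0$ we have $\int b^2/(S^2+b^2)\,dS=\pi b$, and $4\pi/\sqrt2<9$. Together with $X_t\le b_t$, this gives

$$\mathbb E_jX_t\le\frac{9b_t^2}{\max(b_t,\sqrt{W_t})}\le\frac{16\,b_t^2}{\sqrt{B_t}}.$$

Now $b_t^2/\sqrt{B_t}\le2(\sqrt{B_t}-\sqrt{B_{t-1}})$, where $B_{j+1}=0$. Also $B_N\le2V$ and $X_{j+1}\le\sqrt V$. Hence

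$$\mathbb E_j\sum_{t>j}X_t\le(1+32\sqrt2)\sqrt V\le47\sqrt V.\tag{3}$$

We finish with Khasminskii's moment argument. We have

$$\Big(\sum_tX_t\Big)^n\le n!\sum_{t_1\le\dots\le t_n}X_{t_1}\cdots X_{t_n}.$$

Each $X_t$ is determined by $w_1,\dots,w_{t-1}$. Apply (3) with $j=t_{n-1}-1$ to the sum over $t_n$, and repeat for the remaining indices. □

### Proof of Theorem 3.4

Write $\beta_t=\beta_{1,t}$, $\alpha_t=1-\beta_t$ and $M_t=1-\prod_{l\le t}\beta_l$, with $M_0=0$. A coordinate that always receives the gradient $-1$ has buffer $-M_t$. Put

$$A_t=\phi_t(0,-1)\neq0,\qquad B_t=\phi_t(-M_{t-1},-1).$$

**Step 1: pulses that cancel all progress.** We prescribe gradients on nine coordinates $\mathbf x=(x_1,\dots,x_9)$. Coordinate $x_1$ always receives $-1$. Define

$$a_t=\frac{2\alpha_{t+1}}{\beta_{t+1}M_t}\quad(t\ge1),\qquad a_t'=\frac{a_tM_{t-1}}{\alpha_{t-1}},\quad a_t''=\frac{\alpha_ta_t}{\beta_t\alpha_{t-1}}\quad(t\ge2).$$

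The sequence $\alpha_t$ is nonincreasing, $M_t$ is nondecreasing, and $M_t\ge\alpha_t$. Hence $a_t,a_t'\in(0,8]$ and $a_t''\in(0,32]$. For each $t\ge2$, define two pulses:

| Time | $t-1$ | $t$ | $t+1$ | $t+2$ |
|---|---|---|---|---|
| Long pulse | $-a_t'$ | $-a_t$ | $2$ | $0$ |
| Short pulse | $-a_t''$ | $a_t$ | $0$ | $0$ |

For $t=1$ use only the last three entries of the long pulse. Assign long pulses to $x_2,\dots,x_5$ and short pulses to $x_6,\dots,x_9$ according to $t\bmod4$. All unassigned gradients are zero.

A long pulse that starts from a zero buffer presents the pair $(m_{t-1},g_t)=a_t(-M_{t-1},-1)$ at time $t$. Its buffer returns to zero at time $t+1$. A short pulse returns the buffer to zero at time $t$. Thus every pulse starts from a zero buffer, and the step preceding it is zero.

Let $\mathbf D_l\in\mathbb R^9$ collect the values of $\phi_l$ under these gradients. Let $\mathbf e_l$ be the prescribed gradient at time $l$ minus $(1,0,\dots,0)$, so that $\|\mathbf e_l\|_\infty\le32$. By scale invariance, the only contributions to $\langle\mathbf e_{l+1},\mathbf D_l\rangle$ are:

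- $-2B_l$ from $x_1$;
- $2B_l$ from long pulse $l$;
- $-a_{l+1}A_l$ from long pulse $l+1$;
- $a_{l+1}A_l$ from short pulse $l+1$.

They sum to zero. The intended trajectory $\mathbf x_t=\sum_{l\le t}s_l\mathbf D_l$ therefore satisfies

$$\langle\mathbf e_{t+1},\mathbf x_t\rangle=\langle\mathbf e_{t+1},\mathbf x_{t-1}\rangle\qquad\text{for all }t\ge1\text{ and all step lengths}.\tag{4}$$

**Step 2: a fixed function that produces the pulses.** Add one coordinate $c$ and $2T$ marker coordinates $\mu_{t,b}$, for $1\le t\le T$ and $b\in\{-1,1\}$. Choose the following objects in order.

1. Choose $\rho\in(0,1)$ so that, with probability at least $0.998$, $s_t|A_t|\ge4\rho$ for all $t\le T$. Put $\lambda=\rho/(8T)$.
2. Let $\omega(y)=\operatorname{dist}(y-y_0,\lambda\mathbb Z)$, a triangle wave with slopes $\pm1$. Choose $y_0$ so that almost surely none of $Y_t=\langle\mathbf e_t,\mathbf x_{t-1}\rangle$, $t\le T+1$, is a kink of $\omega$. Only countably many values of $y_0$ are excluded. Put $b_t=\omega'(Y_t)$. The sign $b_1=\omega'(0)$ is deterministic.
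3. Choose $\nu>0$ so that, with probability at least $0.998$, all these $Y_t$ are at distance at least $2\nu$ from the kinks.
4. Choose Lipschitz functions $\pi_b:\mathbb R\to[0,1]$ that equal $\mathbf 1\{\omega'=b\}$ at distance at least $\nu$ from the kinks. Choose $\kappa\in(0,\lambda]$ with $64\kappa\operatorname{Lip}(\pi_b)\le1$ for both $b$.

Let $E_{1,b_1}=\{0\}$. For $2\le t\le T$ let

$$E_{t,b}=\{\boldsymbol\mu:\ |\mu_{t-1,b}|\ge4\rho,\ \ \mu_{t-1,-b}=0,\ \ \mu_{l,\pm1}=0\text{ for all }l\ge t\}.$$

These sets are pairwise at $\ell_\infty$-distance at least $4\rho$. Hence at any point at most one of the cutoffs

$$\psi_{t,b}(\boldsymbol\mu)=\min\{1,\ (2-\operatorname{dist}_\infty(\boldsymbol\mu,E_{t,b})/\rho)_+\}$$

is nonzero. With $\operatorname{clip}$ denoting projection onto $[-1,1]$, define

$$H(\mathbf x,\boldsymbol\mu)=\sum_{t,b}\psi_{t,b}(\boldsymbol\mu)\Big[b\,\omega(\langle\mathbf e_t,\mathbf x\rangle)-\kappa\sum_{b'=\pm1}\pi_{b'}(\langle\mathbf e_{t+1},\mathbf x\rangle)\operatorname{clip}(\mu_{t,b'})\Big],$$

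where the outer sum runs over the sets just defined. Put

$$f_0(c,\mathbf x,\boldsymbol\mu)=x_1-c+H(\mathbf x,\boldsymbol\mu).$$

We have $|H|\le3\lambda\le1$. The Lipschitz constant of $H$ is at most $33$ in each $x_j$, and at most $3\lambda/\rho+\kappa\le1/(2T)$ in each marker. The coordinate-wise constants of $f_0$ therefore sum to at most $2+9\cdot33+1=300$.

**Step 3: removing the smoothing.** Replace each coordinate by $n$ copies, let $\bar{\boldsymbol\theta}$ denote the vector of block averages, and set

$$f(\boldsymbol\theta)=\tfrac1{300}\max\{f_0(\bar{\boldsymbol\theta}),-4\}.$$

The coordinate-wise constants of $f$ sum to at most $1$, and $\Delta\le1$. By the law of large numbers, we can choose $n$ so that, with probability at least $0.998$,

$$\|\bar{\mathbf z}_t\|_\infty<\min(\rho,\nu/288)\qquad\text{for all }t\le T.$$

The three good events hold together with probability greater than $0.99$. We work on their intersection.

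**Step 4: the trajectory.** Each copy receives $1/(300n)$ times the corresponding partial derivative of $f_0$. By scale invariance, we may ignore this factor. We claim that before step $t$:

- all copies of a coordinate agree;
- $c$ has always received $-1$, and $\mathbf x$ has received the prescribed gradients;
- $\boldsymbol\mu\in E_{t,b_t}$, and the markers with index at least $t$ have zero buffers.

This holds for $t=1$. Suppose it holds for $t$. Then $x_1=c$, so the truncation at $-4$ is inactive at the query. Near the query, $\psi_{t,b_t}=1$ and the clipping is inactive.

Since $\|\mathbf e_l\|_1\le288$, the noise shifts the arguments of $\omega$ and $\pi_{b'}$ by less than $\nu$. By (4), the unshifted arguments are $Y_t$ and $Y_{t+1}$. Hence $f_0$ is affine near the query, with the following derivatives:

- $-1$ in $c$;
- $(1,0,\dots,0)+b_t^2\,\mathbf e_t$ in $\mathbf x$, which is the prescribed gradient;
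- $-\kappa$ in $\mu_{t,b_{t+1}}$, and $0$ in every other marker.

The marker $\mu_{t,b_{t+1}}$ therefore moves to $s_tA_t$. The marker $\mu_{t,-b_{t+1}}$ and all later markers stay at rest. This proves the claim for the next step.

Consequently, the block averages satisfy $x_1=c$ on the convex hull of the iterates. Within $\ell_\infty$-distance $1$ of that hull we have $f_0\ge-3$. There, each of the $n$ copies of $c$ has partial derivative $-1/(300n)$. Every limit of convex combinations of these gradients has $\ell_1$-norm at least $1/300$. □

### Proof of Theorem 3.6

Fix $i$ and $k$, and let $R$ be the ratio in the statement. Put $r=\delta/2$ and $h=1/(10\sqrt N)$. Condition on the history through step $k$ and on $s_{k+1},\dots,s_{k+N}$.

First suppose these step lengths sum to at most $2N$. For any gradients and weights, $|u_{t,i}|\le\beta_2^{-1/2}\le5/4$. Therefore

$$|\theta_{t-1,i}-\theta_{k,i}|\le\tfrac52\eta N\le hr\qquad(k<t\le k+N).\tag{5}$$

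Let $P$ be the conditional law of the queries, oracle answers and weights in steps $k+1,\dots,k+N$. Define a second law $Q$ by changing one instruction. Under $Q$, coordinate $i$ of each query is

$$y_{t,i}=\theta_{k,i}+(1+h)\,r z_{t,i}\qquad\text{instead of}\qquad\theta_{t-1,i}+rz_{t,i}.$$

Under $Q$, the weights $w_{t,i}$ affect only coordinate $i$ of the buffer and of the iterate. Neither enters any query. The whole gradient sequence in the window is thus independent of these weights. Conditioning on that sequence and applying Lemma A.2 to $S_t=Nm_{k+t,i}$ gives

$$\mathbb E_QR^{2n}\le(2n)!\,47^{2n}.$$

All conditional laws other than those of the $y_{t,i}$ agree under $P$ and $Q$. By (5) and Lemma A.1, $P$ is absolutely continuous with respect to $Q$, with density

$$L=\prod_{t=k+1}^{k+N}\frac{q\big((y_{t,i}-\theta_{t-1,i})/r\big)}{\tilde q\big((y_{t,i}-\theta_{k,i})/r\big)}.$$

By the same lemma, each factor has conditional second moment at most $1+71h^2$ under $Q$. Thus $\mathbb E_QL^2\le e^{0.71}<3$, and Cauchy–Schwarz gives

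$$\mathbb E_PR^n=\mathbb E_Q[LR^n]\le\sqrt{3\,(2n)!}\;47^n.$$

By a Chernoff bound, the step lengths sum to more than $2N$ with probability at most $(2/e)^N$. In that case we use $X_{t,i}\le b_{t,i}$, which gives $R\le\sqrt{2N}$. The theorem follows with

$$K_n=\sqrt{3\,(2n)!}\;47^n+\sup_{N\ge2}\,(2N)^{n/2}(2/e)^N.\qquad\square$$

### Proof of Theorem 4.1

By convexity, it suffices to bound the linearized regret in each coordinate. Fix a coordinate and drop its index. The best comparator $\theta^*$ is then one of the two endpoints of an interval. Put

$$A^2=\mathbb E\sum_tg_t^2=\mathbb Em_T^2.$$

We may assume $0<A<\infty$. With $a_t=(\theta_t-\theta^*)^2\le D^2$, nonexpansiveness of the projection gives

$$g_t(\theta_{t-1}-\theta^*)\le\frac{v_t(a_{t-1}-a_t)}{2\eta}+\frac{\eta g_t^2}{2v_t}.\tag{6}$$

**The first term.** We use a discrete form of Tanaka's formula. Since $\frac12(|m+g|+|m-g|)=\max(|m|,|g|)$, the denominator $v_t$ is the mean of $|m_t|$ over $\zeta_t$. Decompose

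$$v_t(a_{t-1}-a_t)=(v_t-|m_{t-1}|)\,a_{t-1}+\big(|m_{t-1}|a_{t-1}-|m_t|a_t\big)+(|m_t|-v_t)\,a_t.$$

The first summand is at most $D^2(v_t-|m_{t-1}|)$. These bounds have total expectation $D^2\,\mathbb E|m_T|\le D^2A$. The second summand telescopes to a nonpositive number.

For each fixed endpoint, the third summand is a martingale difference, because $a_t$ is determined before $\zeta_t$ is drawn. Its absolute value is at most $D^2|g_t|$, so its sum has $L^2$-norm at most $D^2A$. Adding the bounds for the two endpoints,

$$\mathbb E\max_{\theta^*}\sum_tv_t(a_{t-1}-a_t)\le3D^2A.$$

**The second term.** Put $\lambda=A/T$. Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(m)=1/(|m|+\lambda)$. Taylor's theorem gives

$$\tfrac12\big[\Phi(m_{t-1}+g_t)+\Phi(m_{t-1}-g_t)\big]-\Phi(m_{t-1})\ge\frac{g_t^2}{2(2v_t+\lambda)}.$$

If $v_t\ge\lambda$, the right side is at least $g_t^2/(6v_t)$. Otherwise $g_t^2/v_t\le\lambda$. Moreover,

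$$\Phi(m)\le|m|\ln(1+|m|/\lambda)\le|m|\ln T+m^2/A.$$

Therefore

$$\mathbb E\sum_t\frac{g_t^2}{v_t}\le6\,\mathbb E\Phi(m_T)+T\lambda\le7A\ln(eT).$$

By (6), the expected regret of this coordinate is at most

$$\frac{3D^2A}{2\eta}+\frac72\eta A\ln(eT)=5DA\sqrt{\ln(eT)}.$$

Summing over coordinates proves the theorem. □

### Proof of Theorem 4.3

We may assume $G<\infty$. Put $\alpha=1/N$ and $\mathbf u_0=0$. The function $F$ is continuously differentiable with bounded gradient

$$\nabla F(\boldsymbol\theta)=\mathbb E\nabla f(\boldsymbol\theta+\tfrac\delta2\mathbf z).$$

Since $\tau\le\delta/2$, this formula gives $\|\nabla f(\boldsymbol\theta)\|_{1,\delta}\le\|\nabla F(\boldsymbol\theta)\|_{1,\tau}$, the first inequality of the theorem. It also shows that $\mathbf g_t$ has mean $\nabla F(\boldsymbol\theta_{t-1})$ given the history through step $t-1$.

**Step 1: descent.** Let $s\sim\mathrm{Exp}(1)$, and let $\varphi$ have a bounded continuous derivative. Integration by parts gives $\mathbb E\varphi(s)-\varphi(0)=\mathbb E\varphi'(s)$. Hence, for $t\ge2$,

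$$\mathbb E[F(\boldsymbol\theta_{t-2})-F(\boldsymbol\theta_{t-1})]=\eta\,\mathbb E\langle\nabla F(\boldsymbol\theta_{t-1}),\mathbf u_{t-1}\rangle=\eta\,\mathbb E\langle\mathbf g_t,\mathbf u_{t-1}\rangle.$$

Summing over $t$ yields

$$\sum_{t=1}^T\mathbb E\langle\mathbf g_t,\mathbf u_{t-1}\rangle\le\frac\Delta\eta.\tag{7}$$

**Step 2: two pathwise inequalities.** Fix a coordinate, drop its index, and put $S_t=Nm_t=\beta_1S_{t-1}+w_tg_t$. We claim that

$$|S_t|\le\beta_1|S_{t-1}|+\operatorname{sign}(S_{t-1})\,w_tg_t+68X_t.\tag{8}$$

If $\beta_1|S_{t-1}|>|w_tg_t|$, equality holds without the last term. Otherwise the excess is at most $2|w_tg_t|\le4b_t$. In that case $|S_{t-1}|\le4b_t$ because $\beta_1\ge1/2$, so $X_t\ge b_t/17$. This proves (8).

Since $1-\beta_2\le\alpha^2$, the squared denominator of $u_t$ lies between

$$\alpha^2(1-\alpha^2)S_t^2\qquad\text{and}\qquad\alpha^2\big[(1+\alpha^2)S_t^2+8g_t^2\big].$$

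The lower bound gives $|u_t|\le1+\alpha^2$. If $S_t\ne0$ and $|u_t|\le1$, the upper bound gives

$$1-|u_t|\le1-u_t^2\le\alpha^2+\frac{8g_t^2}{S_t^2+g_t^2}.$$

The right side therefore bounds $|u_t-\operatorname{sign}(S_t)|$ in all cases. Apply this at time $t-1$, and use $|g_{t-1}|,|g_t|\le b_t$, to obtain

$$\operatorname{sign}(S_{t-1})\,g_t\le u_{t-1}g_t+\alpha^2|g_t|+8X_t.\tag{9}$$

**Step 3: the buffer is small.** The weight $w_t$ has mean one and is independent of $(S_{t-1},g_t)$. Also

$$\sum_{t=1}^T\big(|S_t|-\beta_1|S_{t-1}|\big)=|S_T|+\alpha\sum_{t<T}|S_t|\ge\sum_{t=0}^T|m_t|.$$

Take expectations in (8), insert (9), sum over times and coordinates, and use (7). This gives

$$\sum_{t=0}^T\mathbb E\|\mathbf m_t\|_1\le\frac\Delta\eta+\frac{TG}{N^2}+76\sum_{i=1}^d\sum_{t=1}^T\mathbb EX_{t,i}.$$

Below, $C_p$ may change from line to line. Apply Theorem 3.6 with $n=\lceil p/(p-1)\rceil$, Hölder's inequality, and $(\sum g^2)^{p/2}\le\sum|g|^p$. For each window,

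$$\mathbb E\sum_{t=j+1}^{j+N}X_{t,i}\le C_p\Big(\sum_{t=j}^{j+N}\mathbb E|g_{t,i}|^p\Big)^{1/p}.$$

Sum over $j=0,N,\dots,T-N$. Each time index appears at most twice on the right. By concavity, the total is at most $C_p(T/N)^{1-1/p}(2TG_i^p)^{1/p}$. Hence

$$\frac1T\sum_{t=0}^T\mathbb E\|\mathbf m_t\|_1\le\frac{\Delta}{\eta T}+\frac{C_pG}{N^{1-1/p}}.\tag{10}$$

**Step 4: from the buffer to stationarity.** The vectors $\boldsymbol\xi_t=\mathbf w_t\mathbf g_t-\nabla F(\boldsymbol\theta_{t-1})$ are martingale differences, and $\mathbb E|\xi_{t,i}|^p\le3^p\,\mathbb E|g_{t,i}|^p$. Summing the momentum recursion over a window gives

$$\mathbf a_k:=\frac1N\sum_{t=k+1}^{k+N}\nabla F(\boldsymbol\theta_{t-1})=\mathbf m_{k+N}-\mathbf m_k+\frac1N\sum_{t=k+1}^{k+N}\mathbf m_{t-1}-\frac1N\sum_{t=k+1}^{k+N}\boldsymbol\xi_t.$$

The index $k$ is uniform on at least $T/2$ values. The three momentum terms therefore contribute at most six times (10) to $\mathbb E\|\mathbf a_k\|_1$. By the von Bahr–Esseen and Jensen inequalities, coordinate $i$ of the last term contributes at most

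$$\frac1N\big(2\cdot3^p\cdot2NG_i^p\big)^{1/p}\le\frac{12\,G_i}{N^{1-1/p}}.$$

It follows that

$$\mathbb E\|\mathbf a_k\|_1\le\frac{6\Delta}{\eta T}+\frac{C_pG}{N^{1-1/p}}.$$

Finally, the event $\{s_{k+1}+\dots+s_{k+N}\le2N\}$ is independent of $(k,\boldsymbol\theta_k)$. By Markov's inequality, it has probability at least $1/2$. On this event, (5) places $\boldsymbol\theta_k,\dots,\boldsymbol\theta_{k+N-1}$ within $\ell_\infty$-distance $\tau$ of $\boldsymbol\theta_k$, so $\|\nabla F(\boldsymbol\theta_k)\|_{1,\tau}\le\|\mathbf a_k\|_1$. Therefore

$$\mathbb E\|\nabla F(\boldsymbol\theta_k)\|_{1,\tau}\le2\,\mathbb E\|\mathbf a_k\|_1\le\frac{12\Delta}{\eta T}+\frac{C_pG}{N^{1-1/p}}.\qquad\square$$
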